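# Change-points in discrete sequences: the price of not choosing the contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequence of $n$ independent letters can be segmented with the least-squares contrast, with the likelihood, or with the contrast attached to another convex function. Each choice leads to an oracle inequality for its own loss. We ask whether one estimator can satisfy all these inequalities. With two or three letters it can, up to a factor $n^{o(1)}$. With the four letters of DNA it cannot, and the smallest possible factor is $n^{1/6+o(1)}$. With $r\ge5$ letters the factor lies between the orders $n^{1/2-1/(r-1)}$ and $n^{1/2}$. A prescribed list of contrasts can be handled with leading constant one, at a cost logarithmic in the length of the list. From four letters on, this cost is unavoidable.

**Keywords:** change-points – oracle inequality – proper scoring rules – model selection

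## 1 Introduction

The composition of a DNA sequence varies along the molecule, and segmentation describes it by stretches on which the letter frequencies are nearly constant. The resulting profile may then serve to measure distances, to encode the sequence or to classify positions. These uses call for different losses, which need not be known when the profile is computed.

Following Birgé and Massart [2], Lebarbier and Nédélec [12] proved non-asymptotic oracle inequalities for two penalized criteria, least squares and likelihood. The first was studied further by Durot, Lebarbier and Tocquet [6] and by Akakpo [1], the second by Cleynen and Lebarbier [4]. As noted in [12], the two contrasts give the same estimator on a fixed partition and differ only in how they select the partition. That paper ends by discussing which one to prefer. In fact all proper contrasts share this estimator, and we ask whether a choice has to be made at all.

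We observe independent variables $Y_1,\dots,Y_n$ with values in $\{1,\dots,r\}$ and unknown distributions $s_1,\dots,s_n$. Let $\Lambda_n$ be the smallest factor within which a single estimator attains the best bias–variance trade-off over all partitions, for every $s$ and every contrast. The precise definition is in Section 2.3. We prove that

$$\Lambda_n=n^{o(1)}\quad\text{if } r\le3,\qquad\qquad \Lambda_n=n^{1/6+o(1)}\quad\text{if } r=4, \tag{1.1}$$

and that $\Lambda_n$ grows polynomially for every larger $r$.

The closest results come from learning theory, where prediction for many losses at once is called omniprediction [8] or U-calibration [11]. U-calibration compares with the best constant forecast, which corresponds to a partition with one segment. There, one forecaster is nearly optimal for all proper losses on any fixed alphabet [13, 7, 17]. By (1.1), this fails for four letters once change-points are allowed. For two letters and bounded losses, a remainder of order $\sqrt{nk}$ for $k$ segments, up to logarithms, can be deduced from Okoroafor, Kleinberg and Kim [15]. General comparison classes on larger alphabets are treated in [10, 18]. To our knowledge, neither the threshold nor the exponent in (1.1) was known.

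The explanation is geometric. Some contrasts only measure how far the estimate leaves the convex hull of the true distributions. An estimator can protect itself by moving inwards, except where the hull is sharp. A planar convex set has at most two very sharp corners, whereas a thin convex set in three dimensions is sharp along its whole rim.

Section 2 defines the contrasts and states the results. Section 3 collects the tools. The risk on a fixed partition is evaluated in Section 4, and the theorems are proved in Section 5.

## 2 Estimation with every contrast

### 2.1 Contrasts and collection of estimators

Let $X_t\in\mathbb R^r$ be the indicator vector of $Y_t$, so that $s_t=\mathbb E X_t$. We assume that $n\ge3$ and that every $s_t$ lies in a known closed convex set $\Theta$ of probability vectors, of dimension $d\ge1$. The main case is the whole simplex, for which $d=r-1$. The Euclidean norm is written $\|\cdot\|$.

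Let $\phi:\mathbb R^r\to\mathbb R$ be convex and not affine, and let $\phi'$ be a Borel selection of its subgradients. The associated contrast and divergence are

$$\gamma_\phi(u)=-\sum_{t=1}^n\big[\phi(u_t)+\langle\phi'(u_t),X_t-u_t\rangle\big],\qquad D_\phi(p,p')=\phi(p)-\phi(p')-\langle\phi'(p'),p-p'\rangle .$$

This is Savage's representation of proper scoring rules [16]. The loss and the risk are

$$l_\phi(s,u)=\mathbb E_s[\gamma_\phi(u)-\gamma_\phi(s)]=\sum_{t=1}^nD_\phi(s_t,u_t),\qquad R_\phi(s,\tilde s)=\mathbb E_s\,l_\phi(s,\tilde s).$$

We set

$$\omega_\phi(\epsilon)=\sup_{\|p-p'\|\le\epsilon}\langle\phi'(p)-\phi'(p'),p-p'\rangle,\qquad v_\phi(k)=k\,\omega_\phi(k^{-1/2}).$$

We call $\phi$ a *contrast* when $\omega_\phi$ is finite. No smoothness or strict convexity is required. Here are three examples.

- Least squares corresponds to $\phi=\|\cdot\|^2$, with $v_\phi=2$.
- For the likelihood, assume $s\ge\rho>0$ as in [12], and let $\Theta$ be the set of probability vectors bounded below by $\rho$. Take $\phi(p)=\sum_ip_i\log p_i$, with each term continued below $\rho$ by its second-order Taylor polynomial. On $\Theta$, $D_\phi$ is the Kullback–Leibler information, and $v_\phi\le1/\rho$.
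- A finite decision problem with utilities $U_a\in[0,1]^r$ corresponds to $\phi(p)=\max_a\langle U_a,p\rangle$. Then $D_\phi(p,p')$ is the utility lost by acting on $p'$ when $p$ is true, and $v_\phi(k)\le\sqrt{rk}$.

Let $\mathcal M_n$ be the set of partitions of $\{1,\dots,n\}$ into intervals. For $m\in\mathcal M_n$, we obtain $\bar s_m$ by averaging $s$ over each $J\in m$. We obtain $\hat s_m$ by averaging $X$ over each $J$ and projecting onto $\Theta$. Among the sequences that are constant on the segments of $m$, $\bar s_m$ minimizes every loss $l_\phi(s,\cdot)$. When $\Theta$ is the simplex, $\hat s_m$ likewise minimizes every $\gamma_\phi$.

### 2.2 The risk on a given partition

Define $\operatorname{pen}_\phi(m)=\sum_{J\in m}v_\phi(|J|)$.

**Proposition 2.1.** *Let $\phi$ be a contrast.*

1. *For all $s\in\Theta^n$ and $m\in\mathcal M_n$,*
$$R_\phi(s,\hat s_m)\le l_\phi(s,\bar s_m)+4\operatorname{pen}_\phi(m).$$
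2. *Let $\|p-p'\|\le k^{-1/2}$. Suppose that $2p-p'$ and $2p'-p$ belong to $\Theta$ and are bounded below by $\rho$. Then at one of these two constant signals, any estimator based on $k$ observations has risk at least*
$$\tfrac14e^{-9/\rho}\,k\,\langle\phi'(p)-\phi'(p'),p-p'\rangle .$$

Thus $v_\phi(k)$ is the worst-case cost of a known segment of length $k$, provided the supremum defining $\omega_\phi$ is approached well inside $\Theta$. Our benchmark is

$$\mathcal O_\phi(s)=\min_{m\in\mathcal M_n}\{l_\phi(s,\bar s_m)+\operatorname{pen}_\phi(m)\}.$$

For least squares this is the usual trade-off $\min_m\{\|s-\bar s_m\|^2+2|m|\}$.

### 2.3 Simultaneous oracle inequalities

The *price* of a family $\mathcal F$ of contrasts is

$$\Lambda_n(\mathcal F)=\inf_{\tilde s}\ \sup_{\phi\in\mathcal F}\ \sup_{s\in\Theta^n}\frac{R_\phi(s,\tilde s)}{\mathcal O_\phi(s)} .$$

The infimum is over all estimators, possibly randomized, with values in $\Theta^n$. We write $\Lambda_n$ for the price of the family of all contrasts.

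#### 2.3.1 The main theorem

**Theorem 2.2.**

1. *Let $d\le3$. Set $\alpha=0$ if $d\le2$ and $\alpha=1/6$ if $d=3$. There is an estimator $\tilde s$ such that, for every contrast $\phi$ and every $s\in\Theta^n$,*
$$R_\phi(s,\tilde s)\le e^{\kappa\sqrt{\log n}\,\log\log n}\min_{m\in\mathcal M_n}\{l_\phi(s,\bar s_m)+n^\alpha\operatorname{pen}_\phi(m)\},$$
*where $\kappa$ is an absolute constant.*
2. *Let $d\ge3$. There is a constant $c=c(\Theta)>0$ with the following property. For every integer $1\le M\le c\,n^{1/2-1/d}$, some family $\mathcal F$ consisting of least squares and at most $2^M$ other contrasts, all with $v_\phi\le2$, satisfies*
$$\Lambda_n(\mathcal F)\ge cM .$$
3. *For every $d$, $\Lambda_n\le16\lceil\sqrt n\rceil$.*

Since $1/2-1/3=1/6$, the upper and lower bounds match for DNA, as announced in (1.1). The proof of part 2 only uses partitions with zero bias, so a larger factor in front of the bias would not help.

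#### 2.3.2 A prescribed list of contrasts

No single contrast is responsible for the polynomial price.

**Theorem 2.3.** *For every $d$ and every finite family $\mathcal F$ of contrasts, there is an estimator $\tilde s$ such that, for all $\phi\in\mathcal F$ and $s\in\Theta^n$,*

$$R_\phi(s,\tilde s)\le\min_{m\in\mathcal M_n}\Big\{l_\phi(s,\bar s_m)+\big[9+8\log\big(|\mathcal F|\,n^2(4n)^d\big)\big]\operatorname{pen}_\phi(m)\Big\}.$$

In particular, under $s\ge\rho$, one estimator satisfies both the least-squares and the Kullback–Leibler oracle inequalities with leading constant one.

Fix $\Theta$ with $d\ge3$, and let $\log n\le M\le cn^{1/2-1/d}$. The two theorems together show that the largest price of a family of $2^M+1$ contrasts is exactly of order $M$.

## 3 Glossary

We drop the index $\phi$ when there is no ambiguity.

### 3.1 Bounds for the divergence

With $g=\phi'(p)-\phi'(u)$, direct expansion gives

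$$D(x,u)=D(x,p)+D(p,u)+\langle g,x-p\rangle . \tag{3.1}$$

If $\bar x$ is the mean of $x_1,\dots,x_k$, it follows that

$$\sum_jD(x_j,u)=\sum_jD(x_j,\bar x)+kD(\bar x,u). \tag{3.2}$$

Moreover $0\le D(p,u)\le\omega(\|p-u\|)$, because $D(p,u)+D(u,p)=\langle g,p-u\rangle$.

The next lemma treats a nonsmooth function as a smooth one with an additive error, as Nesterov does in [14].

**Lemma 3.1.** *For every integer $k\ge1$,*

$$\omega(\epsilon)\le2v(k)\Big(\epsilon^2+\frac1k\Big),\qquad \frac{\|\phi'(p)-\phi'(u)\|^2}{8v(k)}\le D(p,u)+\frac{2v(k)}k .$$

*In particular $D\le6v(k)$ on $\Theta\times\Theta$.*

*Proof.* Cutting a segment into $j$ equal parts gives $\omega(\epsilon)\le j^2\omega(\epsilon/j)$. The choice $j=\lceil\epsilon\sqrt k\rceil$ proves the first inequality. It also shows that $v(k)>0$, since $\phi$ is not affine. For the second inequality, take $x=p-g/(4v(k))$ in (3.1), use $D(x,u)\ge0$, and bound $D(x,p)$ by the first. Finally, $\Theta$ has diameter at most $\sqrt2$. □

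### 3.2 Convex geometry

The first fact is Auerbach's lemma.

**Lemma 3.2.** *A compact subset of a finite-dimensional vector space contains a basis of its span in which all its elements have coordinates in $[-1,1]$.*

*Proof.* Choose a basis in the set with largest absolute determinant, and apply Cramer's rule. □

We also use a theorem of Dudley [5]. If $P\subset\mathbb R^2$ is compact and convex with diameter at most $2$, and $0<\epsilon\le1$, then some convex polygon with $O(\epsilon^{-1/2})$ vertices contains $P$ and lies in its $\epsilon$-neighbourhood. The implied constant is absolute.

Below, a disc is a two-dimensional ball.

**Lemma 3.3.** *There is an absolute constant $A\ge12$ such that the following holds. Let $K\subset\mathbb R^3$ be compact and convex with diameter at most $2$. Let $y_1,\dots,y_M\in K$ and $\tau>0$.*

1. *Either $K$ contains a disc of radius $\tau$ centred within $A\tau$ of some $y_j$, or all the $y_j$ lie within $A\tau$ of one segment contained in $K$.*
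2. *Suppose that each $y_j$ is the centre of a disc of radius $\Delta\ge A\tau$ contained in $K$. Either $K$ contains a ball of radius $\tau$ centred within $A\tau$ of some $y_j$, or all the $y_j$ lie within $A\tau$ of a union of at most $A\Delta^{-1/2}$ triangles contained in $K$.*

*Proof.* 1. Let $[e,e']$ be a diameter of $K$. The orthogonal projection $y'$ of $y=y_j$ onto its line belongs to $[e,e']$. Suppose that $h=\|y-y'\|>A\tau$. One of $e,e'$ is at distance at least $h/2$ from $y'$. Hence $K$ contains a right triangle with legs $[y,y']$ and a segment of length $h/2$. This triangle has inradius at least $h/6$ and lies within $2h$ of $y$. Shrink it towards $y$ by the factor $6\tau/h$.

2\. The unit normal of each disc has a coordinate of absolute value at least $1/\sqrt3$. Split the points into three groups accordingly. For one group, let $\pi$ be the projection along the corresponding axis. Each projected disc contains a concentric disc of radius $\Delta/2$. So $\pi K$ contains the $\Delta/2$-neighbourhood of the convex hull of the $\pi y_j$.

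By Dudley's theorem, the $\pi y_j$ are covered by $O(\Delta^{-1/2})$ triangles contained in $\pi K$. Lift their vertices to $K$. Then each $y_j$ has the same projection as a point $y_j'$ of a lifted triangle.

Suppose that $\|y_j-y_j'\|>A\tau$. Then $K$ contains a cone whose base is a disc of radius $A\tau$ centred at $y_j$, and whose apex is at distance $A\tau$ from $y_j$ and at height at least $A\tau/\sqrt3$. For $A$ large enough, this cone contains a ball of radius $\tau$. □

## 4 Proofs of the evaluations on one partition

*Proof of Proposition 2.1.* Let $\bar p$ be the mean of $s$ on an interval $I$, and let $\hat p$ be the projected empirical mean. Then $\mathbb E\|\hat p-\bar p\|^2\le1/|I|$. For $k\ge|I|$, (3.2) and Lemma 3.1 give

$$\mathbb E\sum_{t\in I}D(s_t,\hat p)\le\sum_{t\in I}D(s_t,\bar p)+4v(k). \tag{4.1}$$

Summing over the segments proves part 1.

For part 2, put $x=2p-p'$ and $x'=2p'-p$. For every $u$, (3.2) and convexity give

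$$D(x,u)+D(x',u)\ge\phi(x)+\phi(x')-\phi(p)-\phi(p')\ge\langle\phi'(p)-\phi'(p'),p-p'\rangle .$$

The two laws $P,P'$ of the sample have Kullback–Leibler information at most $k\|x-x'\|^2/\rho\le9/\rho$. By the Bretagnolle–Huber inequality, $\min(P,P')$ has mass at least $e^{-9/\rho}/2$. Sum the last display over the $k$ positions and integrate against this measure. □

*Proof of Theorem 2.2, part 3.* Use the fixed partition into blocks of length $\lceil\sqrt n\rceil$, the last one possibly shorter. Let $m\in\mathcal M_n$ and $J\in m$. At most $\lceil\sqrt n\rceil$ blocks lie inside $J$, and we apply (4.1) to them with $k=|J|$. By (3.2), their total bias is at most that of $\bar s_m$ on $J$. At most $2\lceil\sqrt n\rceil$ positions of $J$ remain, and each costs at most $6v(|J|)$. □

## 5 Proofs of the theorems

### 5.1 Risk bound for a prescribed list

We prove Theorem 2.3. The argument adapts the defensive forecasting with several losses of Chernov and Vovk [3].

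Let $G\subset\Theta$ be a $1/n$-net with $|G|\le(4n)^d$. Consider all triples $e=(\phi,J,u)$, where $\phi\in\mathcal F$, $J$ is an interval and $u\in G$. Put $\lambda=1/(8v_\phi(|J|))$ and

$$F_{e,t}(p,x)=\exp\Big(\mathbb 1_{t\in J}\Big[\lambda\big(D_\phi(x,p)-D_\phi(x,u)\big)-\frac1{|J|}\Big]\Big).$$

Let $X$ be an indicator vector with mean $x\in\Theta$, and choose $p\in G$ within $1/n$ of $x$. Write $g=\phi'(p)-\phi'(u)$. By (3.1) and Hoeffding's lemma [9],

$$\log\mathbb E\,e^{\lambda(D(X,p)-D(X,u))}\le-\lambda D(p,u)+\frac{\lambda\|g\|}n+\frac{\lambda^2\|g\|^2}4\le-\lambda D(p,u)+\lambda^2\|g\|^2+\frac1{2n^2}.$$

By Lemma 3.1 this is at most $1/|J|$. So the same $p$ gives $\mathbb EF_{e,t}(p,X)\le1$ for all $e$.

Start from equal weights $w_{e,1}$ with sum one. At time $t$, the minimax theorem provides a distribution $\pi_t$ on $G$ such that

$$\sum_ew_{e,t}\,\mathbb E_{p\sim\pi_t}\mathbb E\,F_{e,t}(p,X)\le\sum_ew_{e,t}\qquad\text{whenever }\mathbb EX\in\Theta .$$

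Indeed, the left side is bilinear in $\pi_t$ and $\mathbb EX$. Draw $\tilde s_t$ from $\pi_t$, and then set $w_{e,t+1}=w_{e,t}F_{e,t}(\tilde s_t,X_t)$.

The total weight is a supermartingale, so $\mathbb Ew_{e,n+1}\le1$. The difference $D(x,p)-D(x,u)$ is affine in $x$, and $\tilde s_t$ is independent of $X_t$. Jensen's inequality therefore gives

$$\mathbb E\sum_{t\in J}\big[D(s_t,\tilde s_t)-D(s_t,u)\big]\le8v(|J|)\big[1+\log(|\mathcal F|\,n^2|G|)\big].$$

Take $u$ within $1/n$ of the mean of $s$ on $J$. By (3.2), replacing $u$ by this mean costs at most $|J|\,\omega(1/n)\le v(|J|)$. It remains to sum over $J\in m$. □

### 5.2 The lower bound

We prove part 2 of Theorem 2.2 by a hypercube argument in which the contrast varies with the signal.

Choose $o\in\Theta$ and $\varrho>0$ such that $\Theta$ contains the $d$-dimensional ball of radius $3\varrho$ around $o$. On the concentric ball of radius $2\varrho$, each coordinate either vanishes identically or is bounded away from zero. On that ball, the Kullback–Leibler information is thus at most $c_0\|p-p'\|^2$, with $c_0=c_0(\Theta)$.

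Fix a unit vector $f$ parallel to $\Theta$. By packing a sphere of dimension $d-2$, we find unit vectors $e_1,\dots,e_M$, parallel to $\Theta$ and orthogonal to $f$, such that

$$\varrho\,\langle e_j,e_k\rangle\le\varrho-\Delta\quad(j\ne k),\qquad\text{where }\Delta=c_1\varrho M^{-2/(d-2)},\quad 0<c_1=c_1(d)\le1 .$$

Let $b=\lfloor n/M\rfloor$ and $\epsilon^2=1/(8c_0b)$. If $c$ is small enough, the condition $M\le cn^{1/2-1/d}$ implies

$$\Delta^2\ge4M\epsilon^2. \tag{5.1}$$

For $\beta\in\{-1,1\}^M$, let $s^\beta$ equal $o+\varrho e_j+\beta_j\epsilon f$ on the $j$-th block of $b$ positions, and $o$ on the remaining positions. Let $K_\beta$ be the convex hull of its values, and put

$$\phi_\beta(p)=\operatorname{dist}(p,K_\beta)^2 .$$

If $\Pi$ is the projection onto $K_\beta$, then $\phi_\beta'(p)=2(p-\Pi p)$. This map is $2$-Lipschitz, so $v_{\phi_\beta}\le2$. For $x\in K_\beta$,

$$D_{\phi_\beta}(x,p)=\phi_\beta(p)+2\langle p-\Pi p,\Pi p-x\rangle\ge\phi_\beta(p).$$

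The partition with one segment has zero bias for $\phi_\beta$, and the partition into blocks has zero bias for least squares. Hence

$$\mathcal O_{\phi_\beta}(s^\beta)\le2,\qquad\mathcal O_{\|\cdot\|^2}(s^\beta)\le4M. \tag{5.2}$$

Let $t$ be in the $j$-th block. The affine function

$$p\longmapsto\epsilon-\beta_j\langle f,p-o\rangle+\frac{2\epsilon}\Delta\big(\langle e_j,p-o\rangle-\varrho\big)$$

is nonpositive at every value of $s^\beta$, and hence on $K_\beta$. By (5.1), its gradient has norm at most $\sqrt2$. It is at least $\epsilon/2$ whenever $\beta_j\langle f,p-o\rangle\le0$ and $\|p-s_t^\beta\|\le\Delta/4$. Therefore, for all $p$,

$$\mathbb 1\{\beta_j\langle f,p-o\rangle\le0\}\le\frac8{\epsilon^2}D_{\phi_\beta}(s_t^\beta,p)+\frac{16}{\Delta^2}\|p-s_t^\beta\|^2. \tag{5.3}$$

Changing $\beta_j$ changes the law of the sample by at most $4c_0b\epsilon^2=1/2$ in Kullback–Leibler information. By Pinsker's inequality, the change in total variation is at most $1/2$. So for uniform $\beta$ and any estimator, the left side of (5.3) at $p=\tilde s_t$ has mean at least $1/4$.

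Suppose that $R_\phi(s,\tilde s)\le\Lambda\,\mathcal O_\phi(s)$ for all $s$, both for least squares and for every $\phi_\beta$. Summing (5.3) over $t$ and using (5.1) and (5.2), we get

$$\frac{Mb}4\le\frac{16\Lambda}{\epsilon^2}+\frac{64M\Lambda}{\Delta^2}\le\frac{32\Lambda}{\epsilon^2}.$$

Hence $\Lambda\ge M/(1024c_0)$. □

### 5.3 Risk bound for all contrasts

We prove part 1 of Theorem 2.2. Each estimate will be close to a weighted average of the true distributions. We group the positions into cells and treat longer and longer intervals. At each stage, a cell may be merged with others, which reduces its noise, or moved slightly into the convex hull. Once a cell has room in every direction, its estimates are *exactly* weighted averages of the truth, and they contribute no variance term. We show that few cells in each interval fail to reach this state.

Let $q=\max(d,2)$, and let $V\supset\Theta$ be an affine subspace of $\mathbb R^r$ of dimension $q$. Put

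$$T=\lceil\sqrt{\log n}\,\rceil,\qquad B=\lceil n^{1/T}\rceil,\qquad L=12\log(30n^2),\qquad S=\lceil50\log n\rceil,$$

$$\Gamma=(1+9S)^T,\qquad\theta_k=13^{k-T}/4,\qquad H=(5400+12A)\,T/\theta_0 .$$

We write $x\lesssim y$ when $x\le e^{O(\sqrt{\log n}\,\log\log n)}\,y$ with an absolute implied constant. Each of $T,B,L,\Gamma,H,8^T$ and $1/\theta_0$ is $\lesssim1$.

#### 5.3.1 Measurements

Cut $\{1,\dots,n\}$ into $N=\lfloor n/(T+2)\rfloor$ consecutive blocks of length $T+2$ and a remainder. On the remainder, output a fixed point of $\Theta$. Independently in each block, label the positions $0,\dots,T+1$ in uniformly random order.

In block $i$, let $\sigma_i$ be the value of $s$ at label $0$. Let $Z_{k,i}$ be the orthogonal projection onto $V$ of the observation $X$ at label $k$. We shall construct estimates $p_1,\dots,p_N$ of $\sigma_1,\dots,\sigma_N$ from the labels $1,\dots,T+1$. Running the construction once for each cyclic shift of the labels defines $\tilde s$. These $T+2$ runs have the same distribution.

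For $\nu\in\mathbb R^N$, write

$$\sigma(\nu)=\sum_i\nu(i)\sigma_i,\qquad z_k(\nu)=\sum_i\nu(i)Z_{k,i}.$$

In round $k$ we *measure* $z_k(\nu)$ for at most $5N$ vectors $\nu$ determined by the earlier rounds.

Condition on the positions and letters carrying the labels $1,\dots,k-1$. The labels $0$ and $k$ are then exchangeable among the unused positions. So the vectors $Z_{k,i}-\sigma_i$ are independent and centred, with norm at most $\sqrt2$. By Hoeffding's inequality in each of the $q$ coordinates,

$$\|z_k(\nu)-\sigma(\nu)\|\le\sqrt L\,\|\nu\| \tag{5.4}$$

except with probability $6e^{-L/12}$. There are at most $5n$ measurements. The event $\Omega$ that all of them satisfy (5.4) therefore has probability at least $1-1/n$.

#### 5.3.2 Cells

The intervals of *generation* $k$ are the nonempty sets $(jB^k,(j+1)B^k]\cap\{1,\dots,N\}$. After round $k\le T$, each of these intervals $I$ is partitioned into *cells*, which need not be intervals. A cell $C$ carries:

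- a *rank* in $\{1,\dots,q\}$;
- a probability vector $\nu_C$ supported in $I$, called its *centre*;
- a vector $\xi_i\in\mathbb R^N$ with sum zero for each $i\in C$;
- if its rank is $j\ge2$, another $j$ vectors with sum zero, called its *probes*.

We refer to the $\xi_i$ and the probes together as the *offsets* of $C$. The *target* of $i\in C$ is $\sigma(\nu_C+\xi_i)$. We maintain the coordinatewise inequalities

$$\nu_C\ge8^{-k}\frac{\mathbb 1_C}{|C|},\qquad|\xi|\le\theta_k\nu_C\ \text{ for every offset }\xi,\qquad\sum_{C\subset I}|C|\,\nu_C\le(1+9S)^k. \tag{5.5}$$

Initially the cells are the singletons, with rank $1$, $\nu_{\{i\}}=\mathbb 1_{\{i\}}$ and $\xi_i=0$. Cells of rank $q$ are never modified.

Each round begins by measuring all centres and offsets. A cell has *class* $a$ if $2^a\le|C|<2^{a+1}$. By (5.5), its centre and offsets have squared norm at most $\Gamma2^{-a}$. On $\Omega$ they are thus measured with error at most

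$$\varepsilon_a=\sqrt{L\Gamma2^{-a}} .$$

The *tolerance* of a cell of class $a$ and rank less than $q$ is

$$\tau=\begin{cases}H\varepsilon_a&\text{if its rank is }q-1,\\[2pt] H^2n^{1/12}\varepsilon_a&\text{if its rank is }1\text{ and }q=3.\end{cases} \tag{5.6}$$

After round $T$, we let $p_i$ be the projection onto $\Theta$ of $z_{T+1}(\nu_C+\xi_i)$.

#### 5.3.3 Two operations

Consider round $k+1\le T$, and write $z=z_{k+1}$. A *pool* consists of the cells that, at the start of the round, lie in one interval of generation $k+1$ and have a given class $a$ and a given rank $j<q$. Let $\tau$ be their tolerance, and write $\varepsilon=\varepsilon_a$.

Given a subset $\mathcal A$ of a pool, let $\mathcal K$ be the convex hull of the vectors $\nu_C$ and $\nu_C\pm\xi$, where $C\in\mathcal A$ and $\xi$ is a probe of $C$. These are probability vectors, so $K=z(\mathcal K)$ has diameter at most $\sqrt2$. On $\Omega$, we have $\|z(\eta)-\sigma(\eta)\|\le2\varepsilon$ for all $\eta\in\mathcal K$.

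By Carathéodory's theorem, each point of $K$ equals $z(\eta)$ for some $\eta\in\mathcal K$ built from at most four cells. We call $\eta$ a *lift* of the point and these cells its *helpers*. Any convex combination $\eta$ of lifts satisfies $\eta\le2\sum_{\text{helpers}}\nu_C$.

**Promotion.** Suppose that $K$ contains a $(j+1)$-dimensional ball of radius $\tau$ whose centre $x$ is within $A\tau$ of $z(\nu_C)$, for some $C\in\mathcal A$. Let $e_1,\dots,e_{j+1}$ be orthonormal directions of this ball. Take lifts $\eta_l^\pm$ of the points $x\pm\tau e_l$, and let $\eta$ be their average.

Raise the rank of $C$ to $j+1$ and keep its vectors $\xi_i$. Replace its centre by $\nu'=(\nu_C+\eta)/2$, and its probes by the vectors $\theta_0(\eta_l^+-\eta_l^-)/12$.

We have $\nu'\ge\nu_C/2$ and $\nu'\ge(\eta_l^++\eta_l^-)/12$. So the first two inequalities of (5.5) hold at step $k+1$. The *participants* in the operation are $C$ and at most $24$ helpers.

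**Merger.** Set

$$\delta=\frac{\theta_0}{2B},\qquad P=8B\,\big\lceil1+2\delta^{-1}\log(3n)\big\rceil^3\lesssim1 .$$

Suppose that, for at least $P$ cells of $\mathcal A$, the point $z(\nu_C)$ is within $A\tau$ of one triangle contained in $K$, possibly degenerate. Let $\eta_1,\eta_2,\eta_3$ be lifts of its vertices. Since $\tau\ge\sqrt2/n$, each of these cells has weights $\lambda_{C,l}\ge1/(3n)$, with sum one, such that

$$\Big\|z(\nu_C)-\sum_l\lambda_{C,l}\,z(\eta_l)\Big\|\le(A+1)\tau .$$

By the pigeonhole principle, there is a set $\mathcal G$ of $8B$ cells on which each of the three weights varies by a factor at most $1+\delta$. Let $\bar\lambda_l$ and $\bar\nu$ be the averages of $\lambda_{C,l}$ and $\nu_C$ over $\mathcal G$. Define

$$\eta=\sum_l\bar\lambda_l\eta_l,\qquad\nu'=\Big(1-\frac1{2B}\Big)\bar\nu+\frac{\eta}{2B},\qquad\zeta_C=\sum_l(\lambda_{C,l}-\bar\lambda_l)\eta_l .$$

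Both $\|z(\eta+\zeta_C)-z(\nu_C)\|$ and $\|z(\nu')-z(\eta)\|$ are at most $(A+1)\tau$. Hence

$$\|z(\nu'+\zeta_C)-z(\nu_C)\|\le2(A+1)\tau,\qquad|\zeta_C|\le\delta\eta\le\theta_0\nu'. \tag{5.7}$$

We next spread the old offsets over the whole group. Let $\Xi_C$ be the symmetric convex hull of the offsets of $C$. Put $E_C=z(\Xi_C)$, and let $\bar E$ be the Minkowski average of the $E_C$ over $\mathcal G$.

Apply Lemma 3.2 to $\bar E$, and let $f_l$ be the resulting coordinate forms, of which there are at most three. Then $E_C\subset b_C\bar E$, where $b_C=\sum_l\max_{E_C}f_l$. The average of $b_C$ over $\mathcal G$ is $\sum_l\max_{\bar E}f_l\le3$. We can therefore select $4B$ cells with $E_C\subset6\bar E$.

For each offset $\xi$ of a selected cell, there is then a vector $\xi'\in\frac6{8B}\sum_{C\in\mathcal G}\Xi_C$ with $z(\xi')=z(\xi)$. It satisfies

$$|\xi'|\le6\theta_k\bar\nu\le12\theta_k\nu',\qquad\text{and, on }\Omega,\quad\|\sigma(\xi')-\sigma(\xi)\|\le7\varepsilon. \tag{5.8}$$

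Replace the selected cells by their union $C'$, with rank $j$ and centre $\nu'$. An index $i$ coming from $C$ receives the offset $\xi_i'+\zeta_C$. If $j=2$, choose one selected cell, and give $C'$ the vectors $\xi'$ associated with the two probes of that cell.

The second inequality of (5.5) holds at step $k+1$ by (5.7) and (5.8). The first holds because $\nu'\ge\nu_C/(16B)$ and $|C|\le|C'|/(2B)$ for each selected $C$. The participants are the cells of $\mathcal G$ and at most $12$ helpers.

**Common properties.** In both operations, the new cell $C'$ and its centre $\nu'$ satisfy

$$|C'|\,\nu'\le9\sum_{\text{participants}}|C|\,\nu_C. \tag{5.9}$$

For a promotion, this follows from $|C'|<2^{a+1}$. For a merger, $|C'|<8B2^a$ gives $|C'|\nu'\le2^a\sum_{\mathcal G}\nu_C+4\cdot2^a\eta$, which implies (5.9).

On $\Omega$, each operation moves a target by at most $(2A+16)\tau$. Indeed, its measured value moves by at most $2(A+1)\tau$, and the measurement errors before and after add up to at most $14\varepsilon\le14\tau$.

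Finally, the probes record the room gained by a promotion.

**Lemma 5.1.** *Suppose that $j$ probes were created by a promotion with tolerance $\tau$. On $\Omega$, at all later times, the symmetric convex hull of their images under $\sigma$ contains a $j$-dimensional ball of radius $\theta_0\tau/12$ centred at $0$. The same holds for their measured images.*

*Proof.* At creation, the measured images are orthogonal and have length $\ell=\theta_0\tau/6\ge900\,T\varepsilon$. Classes never decrease. By (5.8), all later true or measured images therefore lie within $9T\varepsilon\le\ell/100$ of the initial ones. The matrix they form has smallest singular value at least $\ell(1-\sqrt3/100)$. Their symmetric hull thus contains a ball of radius $\ell(1-\sqrt3/100)/\sqrt3\ge\ell/2$. □

#### 5.3.4 One round

For a pool of rank $1$, set $P_a=P$. For a pool of rank $2$, which occurs only when $q=3$, set

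$$\Delta_a=AHn^{1/12}\varepsilon_a,\qquad P_a=P\,\lceil A\Delta_a^{-1/2}\rceil .$$

On $\Omega$, *any subset $\mathcal A$ of a pool with $|\mathcal A|\ge P_a$ admits a promotion or a merger.* For rank $1$, this is part 1 of Lemma 3.3. For rank $2$, Lemma 5.1 and (5.6) show that each $z(\nu_C)$ is the centre of a disc of radius $\Delta_a\ge A\tau$ in $K$. Part 2 of Lemma 3.3 and the pigeonhole principle then apply. Should the assertion fail outside $\Omega$, we stop the run and output a fixed point of $\Theta$.

Each pool is treated in $S$ *sweeps*. At the start of a sweep, $\mathcal A$ is the current pool. While $|\mathcal A|\ge P_a$, we perform an operation and delete all its participants from $\mathcal A$. Promoted and merged cells leave the pool, and the new cells take no further part in the round. The other participants stay in the pool unchanged.

A cell participates at most once per sweep. By (5.9), the third inequality of (5.5) therefore holds at step $k+1$.

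An operation has at most $25$ participants for each cell that it removes from the pool. So a pool with at least $2P_a$ cells loses at least a fiftieth of them in one sweep. After $S$ sweeps, it has fewer than $2P_a$ cells.

**Lemma 5.2.** *On $\Omega$, after round $k$, each interval of generation $k$ contains at most $Q_1\lesssim1$ cells of rank $1$. If $q=3$, it contains at most $Q_2\lesssim n^{1/6}$ cells of rank $2$.*

*Proof.* We argue by induction on $k$, with $Q_1=4P(1+\log_2n)$. An interval receives at most $BQ_1$ cells of rank $1$ from the previous generation. At most $Q_1/2$ of them stay in the pools, and the mergers create at most $BQ_1/(4B)=Q_1/4$ new ones.

For rank $2$, a pool of class $a$ has at most $n2^{-a}$ cells, since cells are disjoint. Moreover $\Delta_a^{-1/2}\le n^{-1/24}2^{a/4}$, and

$$\min\big(n^{-1/24}2^{a/4},\,n2^{-a}\big)\le\big(n^{-1/24}2^{a/4}\big)^{4/5}\big(n2^{-a}\big)^{1/5}=n^{1/6}.$$

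So at most $U=\sum_{a\le\log_2n}\min(2P_a,n2^{-a})\lesssim n^{1/6}$ cells stay in these pools. Promotions add at most $BQ_1$ cells, and mergers at most $Q_2/4$. The choice $Q_2=2(U+BQ_1)$ closes the induction. □

#### 5.3.5 Control of the loss

We work on $\Omega$. Fix a contrast $\phi$, a partition $m$ and a segment $J\in m$. Let $u$ be the mean of $s$ on $J$, and put $\psi=D(\cdot,u)\ge0$. Let $I$ be an interval of generation $k$ whose blocks all lie in $J$, and let $C$ be one of its cells after round $k$.

**Approximation by true averages.** For each $i\in C$, there is a probability vector $W_i$ such that

$$\tfrac12\nu_C\le W_i\le2\nu_C,\qquad\|p_i-\sigma(W_i)\|\le e_C. \tag{5.10}$$

Here $e_C=0$ if $C$ has rank $q$. Otherwise $e_C=(2A+18)T\tau$, where $\tau$ is the tolerance of $C$.

If the rank is less than $q$, take $W_i=\nu_C+\xi_i$. The target of $i$ moves at most once in each later round, and its tolerance never increases. The final measurement adds an error of at most $2\tau$. Projecting onto $\Theta$ does not increase the distance to $\sigma(W_i)\in\Theta$.

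If the rank is $q$, the cell is never modified again. The error $z_{T+1}(\nu_C+\xi_i)-\sigma(\nu_C+\xi_i)$ has norm at most $2\varepsilon_a$. By Lemma 5.1, it equals $\sigma(\xi)$ for some $\xi$ in the symmetric hull of the probes. Take $W_i=\nu_C+\xi_i+\xi$. The measured point is then $\sigma(W_i)\in\Theta$, so it equals $p_i$. This proves (5.10).

**The loss on one cell.** By (3.1), the function $F_i=\psi-D(\cdot,p_i)$ is affine. Consequently

$$\sum_hW_i(h)D(\sigma_h,p_i)=\sum_hW_i(h)\psi(\sigma_h)-\psi(\sigma(W_i))+D(\sigma(W_i),p_i).$$

Using (5.5), (5.10) and $\psi\ge0$, we obtain, for every $i\in C$,

$$\sum_{h\in C}D(\sigma_h,p_i)\le M_C,\qquad\text{where }M_C=2\cdot8^T|C|\Big[2\sum_h\nu_C(h)\psi(\sigma_h)+\omega(e_C)\Big].$$

Put $\Psi_C=\sum_{h\in C}\psi(\sigma_h)$. The vectors $(F_i(\sigma_h))_{h\in C}$, for $i\in C$, have $\ell^1$ norm at most $\Psi_C+M_C$. They span a space of dimension at most $q+1\le4$. By Lemma 3.2, there are at most four indices $i_l\in C$ such that

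$$|F_i(\sigma_h)|\le\sum_l|F_{i_l}(\sigma_h)|\qquad\text{for all }i,h\in C .$$

Taking $h=i$ and summing gives

$$\sum_{i\in C}D(\sigma_i,p_i)\le5\Psi_C+4M_C. \tag{5.11}$$

**Summation.** Sum (5.11) over the cells of $I$. We use the third inequality of (5.5), the fact that $\omega(0)=0$, and Lemma 3.1 with the integer $|J|\ge|C|$. This yields

$$\sum_{i\in I}D(\sigma_i,p_i)\lesssim\sum_{i\in I}\psi(\sigma_i)+v(|J|)\sum_{C\subset I,\ \operatorname{rank}(C)<q}\big(1+|C|e_C^2\big).$$

We bound the last sum by (5.6) and Lemma 5.2.

- If $q=2$, it has $\lesssim1$ terms, each $\lesssim1$.
- If $q=3$, rank $1$ contributes $\lesssim1$ terms, each $\lesssim n^{1/6}$. Rank $2$ contributes $\lesssim n^{1/6}$ terms, each $\lesssim1$.

In both cases,

$$\sum_{i\in I}D(\sigma_i,p_i)\lesssim\sum_{i\in I}\psi(\sigma_i)+n^\alpha v(|J|). \tag{5.12}$$

The blocks contained in $J$ form a disjoint union of at most $2B(T+1)$ intervals of the various generations. At most $2(T+2)$ positions of $J$ lie outside these blocks, and each costs at most $6v(|J|)$. The complement of $\Omega$ contributes at most $6v(|J|)$ to the expected loss of one run on $J$.

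We now sum (5.12) over these intervals and over the $T+2$ runs. Each position of a block carries label $0$ in exactly one run, so

$$\mathbb E_s\sum_{t\in J}D(s_t,\tilde s_t)\lesssim\sum_{t\in J}D(s_t,u)+n^\alpha v(|J|).$$

The construction of $\tilde s$ involves neither $\phi$ nor $m$. Summing over $J\in m$ and minimizing over $m$ completes the proof. □

## 6 Conclusion

There is no need to choose between least squares and likelihood, or within any short list of contrasts. With at most three letters, the contrast need not be specified at all, up to a factor $n^{o(1)}$. For DNA, leaving it unspecified costs $n^{1/6+o(1)}$.

We have not determined the exact exponent for $r\ge5$, and we have not optimized the factor $n^{o(1)}$. Our estimators are randomized and are not of the form $\hat s_m$. The one in Section 5.3 is explicit, but its constants are too large for practical use.
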